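# A Nearest Cluster Point Proof of the Convergence of Amalgamated Projection Methods Under Summable Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu, Davidi, Herman and Kazantsev proved that an amalgamated projection method, applied to finitely many closed convex subsets of $\mathbb{R}^n$ with nonempty intersection, converges to a point of the intersection even when its iterates are summably perturbed. We give a short, self-contained proof of their theorem. Fix any solution. The cluster point of the iterates that is nearest to it must itself be a solution, and is then the limit. The argument needs no quantitative estimate for products of projections, no comparison with unperturbed iterations, and no convergence lemma for almost monotone sequences.

**Index Terms**

Convex feasibility, amalgamated projection method, string averaging, summable perturbations, cluster point, invariant set.

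## I. Introduction

In a *consistent convex feasibility problem* one looks for a point of

$$C:=C_1\cap\dots\cap C_m, \tag{I.1}$$

where the sets $C_i\subseteq\mathbb{R}^n$ are closed and convex and $C\neq\emptyset$. Butnariu, Davidi, Herman and Kazantsev [2] showed that a large class of projection methods for this problem tolerates summable perturbations. The aim of this note is to simplify the proof of that result.

We keep the terminology of [2]. Write $P_ix$ for the point of $C_i$ nearest to $x$. An *index vector* is a finite list $\omega=(\omega_1,\dots,\omega_p)$ of elements of $\{1,\dots,m\}$. It determines the operator

$$P[\omega]:=P_{\omega_p}\circ\dots\circ P_{\omega_1}. \tag{I.2}$$

A set $\Omega$ of index vectors, finite or not, is *fit* if each of $1,\dots,m$ occurs in some member of $\Omega$. An *amalgamator* $(\Omega,w)$ is a fit set together with weights $w(\omega)>0$ that sum to $1$. Its operator is

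$$\mathbf{P}x:=\sum_{\omega\in\Omega}w(\omega)P[\omega]x. \tag{I.3}$$

Iteration of $\mathbf{P}$ is called an *amalgamated projection method*, or a string-averaging method [4]. In Section II we prove the main result of [2]:

**Theorem.** *Suppose that the closed convex sets $C_1,\dots,C_m\subseteq\mathbb{R}^n$ have nonempty intersection $C$, and let $\mathbf{P}$ be the operator of an amalgamator. Let $\beta_k\ge0$ satisfy $\sum_{k=0}^\infty\beta_k<\infty$, and let $\{v^k\}_{k\in\mathbb{N}}$ be bounded in $\mathbb{R}^n$. Then, for every $x^0\in\mathbb{R}^n$, the sequence defined by*

$$x^{k+1}=\mathbf{P}(x^k+\beta_kv^k),\quad k\in\mathbb{N}, \tag{I.4}$$

*converges to a point of $C$.*

The original proof and the two shortest alternatives that we know how to assemble from the literature run as follows.

The proof in [2] first treats the unperturbed method. It uses a quantitative estimate for products of projections from [1] to show that $\|\mathbf{P}x^k-x^k\|\to0$. It then passes to (I.4) by a transfer theorem from [3]. Such a transfer can be proved by restarting the unperturbed method at every $x^k$ and showing that the resulting limits form a Cauchy sequence (see [5]).

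A second route shows that $\mathbf{P}$ is an averaged operator and applies the theory of inexact iterations of such operators [8, Propositions 3.1 and 3.4]. This avoids the transfer but keeps the estimates. A third route combines the convergence theorem for paracontractions of Elsner, Koltracht and Neumann [12] with [3]. This avoids the estimates but keeps the transfer. Table I shows the sense in which our proof is simpler.

**TABLE I. Intermediate steps, including those inside cited results**

| Step | [2] | [8] | [12] with [3] | Section II |
|---|---|---|---|---|
| Quantitative estimate for products | yes | yes | no | no |
| Proof that $\mathbf{P}x^k-x^k\to0$ | yes | yes | no | no |
| Prior convergence of the distances to a solution | yes | yes | yes | no |
| Transfer from unperturbed iterations | yes | no | yes | no |

The ingredients of our proof are classical. Its closest relative is the cluster point argument for unperturbed iterations of Edelstein [11], Diaz and Metcalf [9], and [12]. There one shows that the distances to a solution converge, so that all cluster points are equally far from it. That argument can also be adapted to (I.4) with the help of a convergence lemma for quasi-Fejér sequences [7]. We dispense with this step by choosing a nearest cluster point, an extremal device familiar from the usual proof of the compact case of Edelstein's fixed point theorem [10].

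Invariance of the set of cluster points is standard in dynamical systems [14]. The strict inequality (II.3) below is known from the theory of attracting operators [1], and our final step is the usual one for quasi-Fejér sequences [7]. Our contribution is only the arrangement of these ideas into a shorter proof, which invokes none of the cited results.

Section III illustrates how little the argument uses. Section IV applies it to amalgamators that change from step to step, with bounded lengths and with weights bounded away from zero.

## II. Proof of the Theorem

We first derive the basic inequality for a single projection. For $u\in C_i$, the function $t\mapsto\|x-P_ix-t(u-P_ix)\|^2$ on $[0,1]$ is smallest at $t=0$, so $\langle x-P_ix,\,P_ix-u\rangle\ge0$. Take $u=P_iy$ and add the same inequality with $x$ and $y$ exchanged. This shows that $P_ix-P_iy$ and $(x-P_ix)-(y-P_iy)$ have a nonnegative inner product. Their sum is $x-y$, and therefore

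$$\|P_ix-P_iy\|^2+\|(x-P_ix)-(y-P_iy)\|^2\le\|x-y\|^2. \tag{II.1}$$

Thus each $P_i$ is nonexpansive and fixes the points of $C$. Both properties pass to each $P[\omega]$ and to $\mathbf{P}$. (If $\Omega$ is infinite, then (I.3) converges absolutely, because $\|P[\omega]x-c\|\le\|x-c\|$ for $c\in C$.) Taking $y=c$ in (II.1) also gives

$$\|P_ix-c\|<\|x-c\|\qquad\text{for }c\in C,\ x\notin C_i. \tag{II.2}$$

The rest of the proof consists of two claims.

*Claim 1: Every nonempty closed set $K\subseteq\mathbb{R}^n$ with $\mathbf{P}(K)\subseteq K$ meets $C$.*

Fix $c\in C$, and let $z$ be a point of $K$ nearest to $c$. Suppose that $z\notin C$. Since $\Omega$ is fit, some $\omega\in\Omega$ lists a set that does not contain $z$. Consider the first such set in $\omega$. In the computation of $P[\omega]z$, the earlier projections leave $z$ fixed, the projection onto this set strictly reduces the distance to $c$ by (II.2), and the later projections do not increase it. Hence $\|P[\omega]z-c\|<\|z-c\|$. This $\omega$ has positive weight, and the weak inequality holds for all other index vectors, so

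$$\|\mathbf{P}z-c\|\le\sum_{\omega\in\Omega}w(\omega)\|P[\omega]z-c\|<\|z-c\|. \tag{II.3}$$

Since $\mathbf{P}z\in K$, this contradicts the choice of $z$.

*Claim 2: The sequence (I.4) has a cluster point in $C$, and converges to it.*

Put $e^k:=\beta_kv^k$, so that $\sum_k\|e^k\|<\infty$. For every $c\in C$ we have $\|x^{k+1}-c\|\le\|x^k+e^k-c\|\le\|x^k-c\|+\|e^k\|$, and hence

$$\|x^l-c\|\le\|x^k-c\|+\sum_{j\ge k}\|e^j\|\qquad\text{for all }l\ge k. \tag{II.4}$$

The sequence is therefore bounded, and the closed set $K$ of its cluster points is nonempty. If $x^{k_j}\to y$, then $x^{k_j+1}=\mathbf{P}(x^{k_j}+e^{k_j})\to\mathbf{P}y$. Thus $\mathbf{P}(K)\subseteq K$, and Claim 1 provides a point $z\in K\cap C$.

Take $c=z$ in (II.4). Since $z$ is a cluster point and the series converges, a suitable choice of $k$ makes the right-hand side as small as we wish. Hence $x^l\to z$. $\square$

## III. Illustrations

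The first illustration locates the use of summability. To produce a cluster point in $C$, the proof needs only that the iterates are bounded and that $e^k\to0$. These conditions do not even make the distances to a solution converge. Take $n=m=1$ and $C=[0,1]$, and let

$$x^k=\sin^2\sqrt{k},\qquad \beta_k=\sqrt{k+1}-\sqrt{k},\qquad v^k=\frac{x^{k+1}-x^k}{\beta_k}. \tag{III.1}$$

Then (I.4) holds, $|v^k|\le1$ and $\beta_k\to0$, but every point of $[0,1]$ is a cluster point. So the summability of $\{\beta_k\}$, which enters through (II.4), cannot be weakened to $\beta_k\to0$.

The second illustration shows that the estimates and the transfer theorem are not present in disguise. When $\Omega$ is finite, Claims 1 and 2 use only that each $P_i$ is continuous, fixes the points of $C_i$, and satisfies (II.2). They therefore hold, with the same proofs, for any maps with these three properties. For $n=m=1$ and $C=\{0\}$, one such map is

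$$Tx=-\frac{x\cos(x^2)}{1+|x|}. \tag{III.2}$$

It satisfies no estimate $|Tx|^2+\rho|Tx-x|^2\le|x|^2$ with $\rho>0$, of the kind used in [2] and [8]. Indeed, dividing by $x^2$ and letting $x\to0$ would give $1+4\rho\le1$. Nor is it nonexpansive, as the transfer step in [2] requires. For $a_j=\sqrt{j\pi}$ we have $a_{j+1}-a_j\to0$, while $|Ta_{j+1}-Ta_j|\to2$.

## IV. Applicability to Variable Amalgamators

Claim 1 applies $\mathbf{P}$ at just one point. For this reason the argument also yields, in $\mathbb{R}^n$, the perturbation resilience theorem of Censor and Zaslavski [6, Theorem 12]. Results under weaker assumptions on the lengths and weights are proved in [13].

**Corollary.** *Let $C_i$, $\beta_k$ and $v^k$ be as in the Theorem, and fix $q\ge1$ and $\delta>0$. For each $k$, let $\mathbf{P}_k$ be the operator of an amalgamator $(\Omega_k,w_k)$ whose index vectors have length at most $q$ and whose weights are at least $\delta$. Then every sequence satisfying*

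$$x^{k+1}=\mathbf{P}_k(x^k+\beta_kv^k),\quad k\in\mathbb{N}, \tag{IV.1}$$

*converges to a point of $C$.*

*Proof.* Inequality (II.4) holds as before, so the sequence is bounded. Fix $c\in C$, let $z$ be a cluster point nearest to $c$, and let $x^{k_j}\to z$. There are only finitely many possible sets $\Omega_k$. After passing to a subsequence, we may thus assume that $\Omega_{k_j}=\Omega$ for all $j$ and that $w_{k_j}\to w$.

The limiting weights are at least $\delta$ and sum to $1$, so $(\Omega,w)$ is an amalgamator. If $\mathbf{P}$ is its operator, then $x^{k_j+1}\to\mathbf{P}z$, and so $\mathbf{P}z$ is a cluster point. If $z$ were not in $C$, then (II.3) would contradict the choice of $z$. Hence $z\in C$, and (II.4) with $c=z$ gives $x^k\to z$. $\square$

## V. Summary

We have proved the theorem of [2] in full, starting from the definition of a projection. The cluster points of the perturbed iteration form a nonempty closed invariant set, every such set contains a solution, and summability forces the iterates to converge to that solution. The same reasoning covers variable amalgamators with bounded lengths and with weights bounded away from zero.
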